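# The synchronization threshold for random max-linear systems

Claude

*Autonomous unpublished manuscript*

Write $a\oplus b$ for $\max(a,b)$ and $a\otimes b$ for $a+b$, and use the same symbols for the induced matrix operations. Two multiprocessor systems with $n$ and $k$ processors can complete $m$ products at identical times exactly when $A\otimes x=B\otimes y$ has a solution. We determine how many processors this takes when the durations are independent and identically distributed. We assume a tail condition of Gumbel type, which holds for the normal, lognormal, exponential, gamma and Weibull laws. If $n/m\to\alpha$ and $k/m\to\beta$ with $0<\alpha,\beta<\infty$, then the probability of solvability tends to $1$ for $\alpha\beta>1$ and to $0$ for $\alpha\beta<1$. In the latter case we find the asymptotic size of the unavoidable delay. These results extend to any fixed number $q$ of systems, and for systems of equal size the threshold is $(1+\frac12+\dots+\frac1{q-1})m$ processors each. For two systems with Gumbel durations, we compute the probability of solvability exactly. Uniformly in $n$ and $k$, it is within $O(m^{-1/2}\log m)$ of the probability that a product of independent gamma variables of shapes $n$ and $k$ exceeds $m^2$.

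*Keywords:* max-linear system; synchronization; random matrix; sharp threshold; Gumbel distribution.

## 1. Problem formulation

Take two multiprocessor interactive systems in the sense of Butkovic & Aminu (2008), each making $m$ products. The first has $n$ processors. If its $j$th processor starts at time $x_j$, it finishes its share of product $i$ at time $a_{ij}+x_j$, and the product is complete once all its shares are. The second system has $k$ processors, durations $b_{ij}$ and starting times $y_j$. The systems are 'synchronized' if they complete each product at the same moment. With $\oplus=\max$ and $\otimes=+$, this condition reads

$$A\otimes x=B\otimes y. \tag{1}$$

There are algorithms that decide (1) for given data, but they do not say how many processors are needed to synchronize $m$ products. We answer this question for independent random durations. A count of unknowns suggests that the answer should depend on $n+k$. It turns out to depend on $nk$.

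We treat any fixed number $q\geqslant2$ of systems at once. Place their matrices side by side to form one real matrix $(a_{ij})$ with $m$ rows. Let $N_\nu$ be the set of columns of system $\nu$, and let $n_\nu=|N_\nu|$. System $\nu$ completes product $i$ at time

$$C_{i\nu}(x)=\max_{j\in N_\nu}(a_{ij}+x_j).$$

For $\delta\geqslant0$, the matrix is '$\delta$-synchronizable' if some real vector $x$ satisfies $|C_{i\nu}(x)-C_{i\kappa}(x)|\leqslant\delta$ for all $i,\nu,\kappa$. When $\delta=0$ we say 'synchronizable'. The infimum $\Delta$ of all such $\delta$ is the 'delay'. For two systems, $\Delta=\inf_{x,y}\|A\otimes x-B\otimes y\|$, where $\|\cdot\|$ always denotes the maximum norm.

A standard Gumbel variable $g$ has distribution function $\exp(-e^{-t})$. Every real distribution is that of $h(g)$ for some non-decreasing $h:\mathbb R\to\mathbb R$. We assume that there is a positive function $\sigma$ with

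$$\sup_{|t|\leqslant 6\log s}\left|\frac{h(s+t)-h(s)}{\sigma(s)}-t\right|\longrightarrow0\qquad(s\to\infty). \tag{G}$$

With bounded $t$, this would be the usual condition for the Gumbel domain of attraction. The slightly stronger form (G) holds for the normal, lognormal, exponential, gamma and Weibull laws (see Section 2).

Let $\eta,\eta_1,\dots,\eta_q$ be independent exponential variables of mean $1$. Given positive $\alpha_1,\dots,\alpha_q$, there is a unique $\lambda>0$ for which the equations

$$\alpha_\nu\mu_\nu=\lambda M_\nu,\qquad M_\nu=\mathbb E\max_{\kappa\ne\nu}\mu_\kappa\eta_\kappa\qquad(\nu=1,\dots,q) \tag{2}$$

have a positive solution $\mu$ (Lemma 2.2). For $q=2$, multiplying the two equations gives

$$\lambda=\sqrt{\alpha_1\alpha_2}.$$

If all $\alpha_\nu$ equal $\alpha$, then $\mu=(1,\dots,1)$ gives

$$\lambda=\alpha\Big/\Big(1+\tfrac12+\dots+\tfrac1{q-1}\Big).$$

**THEOREM 1.1** Let the durations be independent with a common law satisfying (G). Let $q$ be fixed, $m\to\infty$ and $n_\nu/m\to\alpha_\nu\in(0,\infty)$ for each $\nu$.

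(a) If $\lambda>1$, the probability that the systems are synchronizable tends to $1$.

(b) If $\lambda<1$, this probability tends to $0$.

(c) In all cases, $\Delta/\sigma(\log m)\to\max(0,-\log\lambda)$ in probability.

For two systems with Gumbel durations, we can also describe the critical window and drop the assumption that the sizes are proportional. Let $P(m,n,k)$ be the probability that (1) is solvable when all entries are independent standard Gumbel variables. Let $\Gamma_a,\Gamma'_b$ denote independent gamma variables of shapes $a,b$ and scale $1$.

**THEOREM 1.2** (a) For all $m,n,k\geqslant1$,

$$n\,[P(m,n+1,k)-P(m,n,k)]=k\,[P(m,n,k+1)-P(m,n,k)]=Q(m,n,k), \tag{3}$$

where

$$Q(m,n,k)=\frac{m!\,n!\,k!}{(m+n+k-1)!}\sum_{\substack{r+s=m\\ r,s\geqslant1}}\binom{n+r-1}{r}\binom{k-1}{r-1}\binom{k+s-1}{s}\binom{n-1}{s-1}.$$

Together with $P(1,1,1)=1$ and $P(m,1,1)=0$ for $m\geqslant2$, this determines $P$.

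(b) There is an absolute constant $C$ such that, for all $m\geqslant2$ and $n,k\geqslant1$,

$$\left|P(m,n,k)-\mathbb P(\Gamma_n\Gamma'_k\geqslant m^2)\right|\leqslant C\,\frac{\log m}{\sqrt m}.$$

Earlier work on (1) is mainly algorithmic. Cuninghame-Green & Butkovic (2003) solved it by the alternating method, and Sergeev (2009) treated several systems. Butkovic & Aminu (2008) based max-linear programming on this feasibility test. Krivulin (2023) studied best approximation in the unsolvable case. Two-sided systems are equivalent to mean payoff games (Akian *et al.*, 2012), for which strongly polynomial bounds have recently been announced; see Comin (2026) and the references there.

On the probabilistic side, the closest results known to us rest on sign symmetry. In ordinary linear algebra, the theorems of Wendel (1962) and Cover (1965) give the threshold $n+k=2m$ when each column is assigned to a side by a fair coin. Lemma 5.4 is the max-algebraic counterpart, and it concerns only the point $\alpha=\beta=1$ of our curve. Unequal sides lead classically to the capacity problem of Gardner (1988). In max-algebra, Allamigeon *et al.* (2014) used invariance under exchanges of sides for an average-case analysis of the shadow-vertex method. There is no such invariance in (1) when $n$ and $k$ are prescribed. We know of no earlier determination of the threshold, the delay or $P(m,n,k)$.

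Theorem 1.1 is proved in Sections 3 and 4. The approach belongs to the cavity, or objective, method (Aldous & Steele, 2004; Aldous & Bandyopadhyay, 2005). The use of neighbourhoods of slowly growing depth to pass from local to exact statements follows an idea of Riordan (2008). Theorem 1.2 is proved independently in Section 5, by counting trees.

## 2. Prerequisites

Inequalities between vectors are componentwise, and a scalar added to a vector is added to every component. A map $\Phi:\mathbb R^p\to\mathbb R^p$ is 'topical' if it is isotone and $\Phi(z+c)=\Phi(z)+c$ for all $c\in\mathbb R$. The following facts are standard (see Gaubert & Gunawardena, 2004).

**LEMMA 2.1** Let $\Phi$ be topical and $t\geqslant1$.

(a) $\|\Phi(z)-\Phi(z')\|\leqslant\|z-z'\|$ for all $z,z'$.

(b) If $\Phi^t(0)\geqslant0$, then $z\leqslant\Phi(z)$ has a solution.

(c) If every component of $\Phi^t(0)$ is negative, then $z\leqslant\Phi(z)$ has no solution.

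*Proof.* For (a), apply $\Phi$ to $z'-c\leqslant z\leqslant z'+c$, where $c=\|z-z'\|$. For (b), take $z=0\oplus\Phi(0)\oplus\dots\oplus\Phi^{t-1}(0)$. For (c), shift a solution so that its greatest component is $0$. Then $z\leqslant\Phi^t(z)\leqslant\Phi^t(0)$, a contradiction. □

**LEMMA 2.2** Equations (2) have a positive solution $(\lambda,\mu)$, and $\lambda$ is unique.

*Proof.* The map $F(\mu)=(M_\nu/\alpha_\nu)_\nu$ is continuous, non-negative and non-zero on the unit simplex. Brouwer's theorem, applied to $F/\sum_\nu F_\nu$, gives $\mu=\lambda F(\mu)$ with $\lambda>0$. Some $\mu_\kappa$ is positive, so $M_\nu>0$ for every $\nu\neq\kappa$. Hence $\mu$ is positive.

Given another positive solution $(\lambda',\mu')$, scale it so that $\mu\leqslant\mu'$ with equality in some component $\nu$. Then $F_\nu(\mu)\leqslant F_\nu(\mu')$ gives $\lambda'\leqslant\lambda$. By symmetry, $\lambda'=\lambda$. □

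**LEMMA 2.3** Suppose that, for large $s$, the function $h$ is twice differentiable, $h'(s)>0$ and $h''(s)/h'(s)=o(1/\log^2s)$. Then (G) holds with $\sigma=h'$.

*Proof.* Uniformly for $|t|\leqslant6\log s$, we have $h'(s+t)/h'(s)=1+o(1/\log s)$. Integrate with respect to $t$. □

For a distribution function $F$ that is smooth and increasing in its upper tail, $h$ is the inverse of $\psi=-\log(-\log F)$ there, and $h''/h'=(1/\psi')'\circ h$. The usual tail expansions show that this is $O(1/s)$ for the normal, exponential, gamma and Weibull laws, and $O(s^{-1/2})$ for the lognormal law.

## 3. A criterion for synchronization

In the alternating method, a product restricts a processor, and the restricted starting time is then fed back to the same product. This feedback makes the iteration hard to follow on random data. We remove it by keeping a separate starting time $z_{ji}$ for each processor $j$ and product $i$, computed from the products other than $i$.

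Let $m\geqslant2$ and $\delta\geqslant0$. Define

$$v_{i\kappa}(z)=\max_{l\in N_\kappa}(a_{il}+z_{li}),$$

$$\Phi(z)_{ji}=\delta+\min_{i'\ne i}\Big(\min_{\kappa\ne\nu}v_{i'\kappa}(z)-a_{i'j}\Big)\qquad(j\in N_\nu). \tag{4}$$

The map $\Phi$ is topical. If each duration is changed by at most $\varepsilon$, then each component of $\Phi(z)$ changes by at most $2\varepsilon$.

**PROPOSITION 3.1** The matrix is $\delta$-synchronizable if and only if $z\leqslant\Phi(z)$ has a solution.

*Proof.* If $x$ synchronizes the matrix within $\delta$, then $a_{i'j}+x_j\leqslant\delta+C_{i'\kappa}(x)$ for all $i',j,\kappa$. Hence $z_{ji}=x_j$ is a solution.

Conversely, take a solution and a number $K$ exceeding all its components. Its iterates under $\min(K,\Phi(\cdot))$ increase and are bounded. They therefore converge to a vector $z$ with $z=\min(K,\Phi(z))$. Put $v_{i\kappa}=v_{i\kappa}(z)$ and $u_{i\nu}=\delta+\min_{\kappa\neq\nu}v_{i\kappa}$, and define

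$$x_j=\min\Big(K,\ \min_i(u_{i\nu}-a_{ij})\Big)\qquad(j\in N_\nu).$$

For every $i$ we have $x_j=\min(z_{ji},u_{i\nu}-a_{ij})$. Adding $a_{ij}$ and maximizing over $j\in N_\nu$ gives

$$C_{i\nu}(x)=\min(v_{i\nu},u_{i\nu}).$$

For every $\nu$, this number lies between $\min_\kappa v_{i\kappa}$ and $\delta+\min_\kappa v_{i\kappa}$. □

## 4. The threshold

In this section we assume the hypotheses of Theorem 1.1 and fix a positive solution of (2). 'With high probability' means with probability tending to $1$, and $m$ is always taken large enough. Put

$$s=\log m,\qquad D=s^2,\qquad L=\lfloor(\log s)^2\rfloor.$$

Thus $L/\log D\to\infty$, $L/D\to0$ and $D^L=m^{o(1)}$.

Write $a_{ij}=h(g_{ij})$ with independent standard Gumbel variables $g_{ij}$, and put

$$e_{ij}=m\exp(-g_{ij}),\qquad \bar a_{ij}=\frac{a_{ij}-h(s)}{\sigma(s)}.$$

The $e_{ij}$ are exponential with mean $m$, and the delay of $(\bar a_{ij})$ is $\Delta/\sigma(s)$. By (G),

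$$\bar a_{ij}=-\log e_{ij}+o(1)\quad\text{uniformly for }D^{-1}\leqslant e_{ij}\leqslant D^3. \tag{5}$$

'Row trimming' deletes every row that contains an entry with $e_{ij}<1/D$. 'Column trimming' deletes every such column instead. Either operation deletes $O(m/D)$ lines on average, hence at most $m/\sqrt D$ with high probability.

We apply one of the two operations and condition on a set of at most $m/\sqrt D$ deleted lines. All estimates below are uniform in this set. There remain $m'=(1+o(1))m$ rows and $n'_\nu=(\alpha_\nu+o(1))m$ columns in system $\nu$. By the lack of memory of the exponential law, the remaining $e_{ij}$ are independent copies of $1/D+m\eta$.

On the trimmed array, start from $w^0_{ji}=1$ and define

$$\begin{aligned}
r^t_{i\nu}&=\frac{n'_\nu}{m}\min_{j\in N_\nu}\frac{e_{ij}}{w^t_{ji}},\\
\rho^t_{i\nu}&=\frac1{M_\nu}\max_{\kappa\ne\nu}\mu_\kappa r^t_{i\kappa},\\
w^{t+1}_{ji}&=\frac{m'}{m}\min_{i'\ne i}\frac{e_{i'j}}{\rho^t_{i'\nu}}\qquad(j\in N_\nu).
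\end{aligned} \tag{6}$$

This is a multiplicative form of (4), with the anticipated growth divided out. The main step is to bound all its components simultaneously.

**LEMMA 4.1** With high probability, all the numbers $r^t_{i\nu}$ and $w^t_{ji}$ with $0\leqslant t\leqslant L$ are smaller than $D$.

*Proof.* Truncate (6) by replacing each $r$ and $w$, as soon as it is computed, by its minimum with $D$. It suffices to prove the statement for the truncated recursion, because the two recursions then coincide.

After truncation, every denominator $w$ or $\rho$ is $O(D)$, so entries $e_{ij}>D^3$ have no effect. Regard the other entries as the edges of a bipartite graph $\mathcal H$ on the rows and columns. Edges are present independently, each with probability at most $D^3/m$.

*Step 1: the independent model.* Let $\hat w^t_\nu,\hat r^t_\nu,\hat\rho^t_\nu$ be the random variables produced by the truncated recursion when all inputs of every operation are fresh independent copies. In this model the last minimum in (6) is taken over $m'$ terms.

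Both minimum operations have the form

$$Y=\min\Big(D,\ \frac\ell m\min_{1\leqslant v\leqslant\ell}\frac{e_v}{Z_v}\Big), \tag{7}$$

where $\ell$ is of order $m$ and the $Z_v$ are independent copies of a positive variable $Z=O(D)$. Suppose that $\theta=\mathbb EZ$ lies in $[\frac12,2]$. Uniformly for $0\leqslant y<D$,

$$\mathbb P(Y>y)=\left(\mathbb E\exp\Big(-\max\Big(0,\frac{yZ}{\ell}-\frac1{mD}\Big)\Big)\right)^{\ell}=\exp\big(-y\theta+O(1/D)\big).$$

Hence $\int_0^\infty|\mathbb P(Y>y)-e^{-y\theta}|\,dy=O(1/D)$. The quantile coupling therefore gives

$$\mathbb E\,|Y-\eta/\theta|=O(1/D). \tag{8}$$

Suppose that all the means $\theta_\kappa=\mathbb E\hat w^t_\kappa$ lie in $[e^{-\varepsilon},e^\varepsilon]$, where $\varepsilon\leqslant\frac12$. By (8),

$$\mathbb E\hat\rho^t_\nu=\frac1{M_\nu}\,\mathbb E\max_{\kappa\ne\nu}\frac{\mu_\kappa\eta_\kappa}{\theta_\kappa}+O(1/D).$$

The definition of $M_\nu$ gives $|\log\mathbb E\hat\rho^t_\nu|\leqslant\varepsilon+O(1/D)$. A second use of (8) gives $|\log\mathbb E\hat w^{t+1}_\nu|\leqslant\varepsilon+O(1/D)$. Since $L/D\to0$, all these means are $1+o(1)$ for $t\leqslant L$.

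By (8) again, uniformly in $t\leqslant L$, the law of $\hat\rho^t_\nu$ approaches that of $M_\nu^{-1}\max_{\kappa\neq\nu}\mu_\kappa\eta_\kappa$. The law of $\hat w^t_\nu$ approaches that of $\eta$ for $t\geqslant1$, while $\hat w^0_\nu=1$. Thus there is a constant $p_0>0$ with

$$\mathbb P(\hat w^t_\nu\geqslant1)\geqslant2p_0,\qquad \mathbb P(\hat\rho^t_\nu\geqslant1)\geqslant2p_0\qquad(0\leqslant t\leqslant L). \tag{9}$$

*Step 2: exploring the graph.* Fix one value $r^t_{i\nu}$, or one value $w^t_{ji}$ with $t\geqslant1$. Let $o$ be the row $i$ in the first case and the column $j$ in the second. The value has the form (7), with $v$ ranging over $\ell$ or $\ell-1$ vertices. Here $e_v$ is the entry between $o$ and $v$, and $Z_v$ is $w^t_{vi}$ or $\rho^{t-1}_{v\nu}$, respectively. The value is smaller than $D$ if some $v$ has $e_v<mD/\ell$ and $Z_v\geqslant1$.

Expose all entries at $o$, and declare $o$ and its neighbours in $\mathcal H$ 'discovered'. The number of eligible $v$ with $e_v<mD/\ell$ is binomial with mean $(1+o(1))D$. Except with probability $e^{-\Omega(D)}$, we can therefore select $J=\lfloor D/2\rfloor$ of them.

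From the selected vertices, one after another, grow branches of depth $2L$ by breadth-first search. To process a vertex, expose only its entries towards undiscovered vertices. Those joined to it by an edge become its children and are now discovered. No entry is exposed twice.

Abandon the exploration if some vertex, including $o$, has more than $D^4$ children. Until that happens, at most $K=D^{8L+8}=m^{o(1)}$ vertices are discovered. Each number of children is binomial with mean $O(D^3)$, so abandonment has probability $e^{-\Omega(D)}$.

Let $\widetilde Z_v$ be the value obtained for $Z_v$ by using only the edges of the branch at $v$. This branch differs from the independent model only in lacking at most $K$ entries at each of at most $K$ vertices. If these entries are supplied independently, the probability that any of them is an edge is at most $K^2D^3/m=o(1)$.

Call the branch a success if $\widetilde Z_v\geqslant1$ or the exploration has been abandoned. By (9), each branch is a success with probability at least $p_0$, conditionally on everything exposed before it. The number of successes thus dominates a binomial variable with parameters $J$ and $p_0$. Except with probability $e^{-\Omega(D)}$, the exploration is completed and at least seven branches have $\widetilde Z_v\geqslant1$.

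*Step 3: the remaining edges.* The unexposed entries between discovered vertices are still independent. The probability that four or more of them are edges is at most

$$(K^2D^3/m)^4=m^{-4+o(1)}.$$

Three edges touch at most six branches. In an untouched branch, the neighbours in $\mathcal H$ of every processed vertex are exactly its parent and its children. The recursion never returns to the parent, because of the restrictions $i'\neq i$ and $\kappa\ne\nu$ in (6). Hence $Z_v=\widetilde Z_v$ for an untouched branch.

Since $D=\log^2m$, the value we fixed is smaller than $D$ except with probability $m^{-4+o(1)}$. There are $O(m^2L)$ values, and the union bound completes the proof. □

**PROPOSITION 4.1** Fix $\delta\geqslant0$, and let $\Phi$ be the map (4) for the trimmed matrix $(\bar a_{ij})$. There are numbers $\varepsilon_m\to0$ such that, with high probability,

$$\|\Phi^t(0)-t(\delta+\log\lambda)\|\leqslant4\log D+t\varepsilon_m\qquad(0\leqslant t\leqslant L).$$

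*Proof.* Assume the conclusion of Lemma 4.1. Since $e_{ij}\geqslant1/D$ and $\rho^t_{i\nu}=O(D)$, we have $D^{-3}\leqslant w^t_{ji}\leqslant D$. The vectors defined by

$$z^t_{ji}=\log w^t_{ji}-\log(\alpha_\nu\mu_\nu)\qquad(j\in N_\nu)$$

therefore satisfy $\|z^0\|=O(1)$ and $\|z^t\|\leqslant3\log D+O(1)$.

Put $e'_{ij}=e_{ij}$ if $e_{ij}\leqslant D^3$, and $e'_{ij}=\max(D^3,\exp(-\bar a_{ij}))$ otherwise. In the second case, (G) and the monotonicity of $h$ give $\bar a_{ij}\leqslant-3\log D+o(1)$. Together with (5), this shows that $\bar a_{ij}=-\log e'_{ij}+o(1)$ uniformly over all entries.

Replacing $e$ by $e'$ does not change the values in (6) up to time $L$. Indeed, every scaled minimum is below $D$, whereas an entry of size at least $D^3$ contributes more than $D$. Consequently, with uniform errors for $t<L$,

$$v_{i\kappa}(z^t)=-\log(\mu_\kappa r^t_{i\kappa})+o(1),\qquad \min_{\kappa\neq\nu}v_{i\kappa}(z^t)=-\log(M_\nu\rho^t_{i\nu})+o(1).$$

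Using (2), we obtain

$$\Phi(z^t)_{ji}=\delta+\log w^{t+1}_{ji}-\log M_\nu+o(1)=z^{t+1}_{ji}+\delta+\log\lambda+o(1).$$

By Lemma 2.1(a), the errors accumulate at most additively. The bounds on $\|z^0\|$ and $\|z^t\|$ now give the statement. □

*Proof of Theorem 1.1.* Fix $\delta\geqslant0$.

If $\delta+\log\lambda>0$, use column trimming. Since $L/\log D\to\infty$, Proposition 4.1 gives $\Phi^L(0)\geqslant0$ with high probability. By Lemma 2.1(b) and Proposition 3.1, the trimmed matrix is $\delta$-synchronizable. So is the full matrix $(\bar a_{ij})$, because the deleted processors can be started early enough to have no effect.

If $\delta+\log\lambda<0$, use row trimming. With high probability, every component of $\Phi^L(0)$ is negative. By Lemma 2.1(c) and Proposition 3.1, the retained rows are not $\delta$-synchronizable. Hence neither is the full matrix $(\bar a_{ij})$.

Taking $\delta=0$ proves (a) and (b). For (c), take $\delta$ just above $\max(0,-\log\lambda)$ and, if $\lambda<1$, just below it. □

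We record two consequences for the programs of Butkovic & Aminu (2008) and for the feasibility test they use.

**COROLLARY 4.1** Let $n/m\to\alpha$ and $k/m\to\beta$, with $0<\alpha,\beta<\infty$. Let the entries of $A,B,c,d$ be independent with a common law satisfying (G). Consider the constraints $A\otimes x\oplus c=B\otimes y\oplus d$. If $\alpha\beta<1$, then with high probability they are infeasible. If $\alpha\beta>1$, then with high probability they are feasible and every max-linear objective with real coefficients is unbounded above.

*Proof.* A feasible point gives a solution of (1) for the matrices $(A|c)$ and $(B|d)$, to which Theorem 1.1(b) applies. If $(x,y)$ solves (1), then $(x+t,y+t)$ is feasible for all large $t$. □

**COROLLARY 4.2** Under the hypotheses of Theorem 1.1 with $q=2$ and $\lambda<1$, the alternating method started at $x(0)=0$ detects unsolvability within $O(\log\log m)$ iterations with high probability.

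*Proof.* The method computes

$$y_l(t)=\min_i\big((A\otimes x(t))_i-b_{il}\big),\qquad x_j(t+1)=\min_i\big((B\otimes y(t))_i-a_{ij}\big),$$

and reports unsolvability once every component of $x(t)$ is below its initial value. Let $\Phi$ be as in Proposition 4.1, with $\delta=0$ and row trimming. Its minima range over fewer rows, so induction gives $x_j(t)\leqslant\sigma(s)\Phi^{2t}(0)_{ji}$. These bounds are all negative for some $t=O(\log D)$. □

## 5. The Gumbel case

Let $G=(g_{ij})$ be an $m\times N$ matrix of independent standard Gumbel variables. Each column is assigned to one of the two sides of (1). A system with an empty side is regarded as unsolvable. Adding a column preserves solvability.

For $z\in\mathbb R^N$, let $T(z)$ be the bipartite graph in which row $i$ is joined to column $j$ when $g_{ij}+z_j=(G\otimes z)_i$. These graphs are the 'types' of Develin & Sturmfels (2004). The vector $z$ is a solution if and only if every row has neighbours on both sides.

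Almost surely no cycle has a zero alternating sum of entries, so every $T(z)$ is a forest. A spanning tree $T$ on the rows and columns 'occurs' if $T=T(z)$ for some $z$. This $z$ is unique up to an additive constant.

**LEMMA 5.1** A spanning tree $T$ with vertex degrees $d_v$ occurs with probability

$$\frac{\prod_v(d_v-1)!}{(m+N-2)!}.$$

*Proof.* Fix $z_1=0$. The equations $g_{ij}=u_i-z_j$ for $ij\in T$ define a unimodular change of variables from the tree entries to $(u,z_2,\dots,z_N)$. The tree occurs exactly when $g_{ij}<u_i-z_j$ for all other entries.

Put $r_i=e^{-u_i}$ and $w_j=e^{z_j}$. At the point $u_i-z_j$, the Gumbel distribution function is $e^{-r_iw_j}$ and the density is $r_iw_je^{-r_iw_j}$. With $W=1+w_2+\dots+w_N$, the required probability is

$$\int\prod_ir_i^{d_i-1}e^{-r_iW}\prod_{j\geqslant2}w_j^{d_j-1}\,dr\,dw=\prod_i(d_i-1)!\int\frac{\prod_{j\geqslant2}w_j^{d_j-1}}{W^{m+N-1}}\,dw,$$

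the integrals being over positive orthants. The column degrees sum to $m+N-1$. The last integral is therefore a Dirichlet integral, with value $\prod_j(d_j-1)!/(m+N-2)!$. □

Choose a column $o$ as the root. It is 'pivotal' if the system is solvable but becomes unsolvable when $o$ is deleted. A spanning tree rooted at $o$ is 'admissible' if every row has at least one child and all its children lie on the side opposite to its parent.

The next proof adapts the unboundedness criterion and the perturbation argument of Butkovic & Aminu (2008, Theorems 3.4 and 5.1).

**LEMMA 5.2** Almost surely, exactly one admissible tree occurs if $o$ is pivotal, and none occurs otherwise.

*Proof.* The set $S_0$ of solutions with $z_o=0$ is closed, and is also closed under $\oplus$. A solution of the system without $o$, shifted upwards, shows that $S_0$ is unbounded above. Conversely, if $z\in S_0$ has a large enough component, then $o$ is isolated in $T(z)$ and can be deleted. Thus $o$ is pivotal if and only if $S_0$ is non-empty and bounded above, that is, if and only if $S_0$ has a greatest element.

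Let $z\in S_0$. Call a non-empty set $U$ of non-root columns 'raisable' if each row has neighbours in $U$ on both sides or on neither. Increasing the components in such a set by the same small amount gives another element of $S_0$.

Conversely, suppose that $z'\in S_0$ and $c=\max_j(z'_j-z_j)>0$. Let $U$ be the set of columns attaining $c$. If a row has a neighbour in $U$ in the graph $T(z)$, its value increases by exactly $c$ from $z$ to $z'$. The other side must attain this value too, which requires a neighbour in $U$ on that side. So $U$ is raisable. Hence $z$ is greatest if and only if no set is raisable.

It remains to show that no set is raisable exactly when $T(z)$ is an admissible tree. If $T(z)$ is disconnected, the columns of a component avoiding $o$ are raisable. If it is a tree but is not admissible, some row has children on both sides, and the columns descending from that row are raisable.

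Finally, let $T(z)$ be admissible and suppose that $U$ is raisable. Take a column of $U$ nearest to $o$. Its parent row has only one neighbour on the opposite side, namely the parent of that row. This column must belong to $U$ and is nearer to $o$, a contradiction.

Any $z$ with admissible $T(z)$ is a solution, so the lemma follows. □

We need a known multitype form of Cayley's formula (see Bernardi & Morales, 2014). A short proof is included.

**LEMMA 5.3** Let $V_1,\dots,V_\ell$ be disjoint non-empty sets, indexed modulo $\ell\geqslant2$, and let $o\in V_1$. Put $k_a=|V_a\setminus\{o\}|$. Prescribe integers $c_v\geqslant0$ with $\sum_{v\in V_a}c_v=k_{a+1}$. Consider spanning trees rooted at $o$ in which each $v\in V_a$ has $c_v$ children, all in $V_{a+1}$. Their number is

$$\frac{c_o}{k_2}\cdot\frac{\prod_ak_a!}{\prod_vc_v!}.$$

*Proof.* Give the vertices positive weights $t_v$, and write $t(V_a)$ for the total weight of $V_a$. First suppose that every $t(V_a)=1$. Sum $\prod_vt_v^{c_v}$ over the trees, with the numbers of children unrestricted. By the matrix-tree theorem, the sum is $\det(I-R)$. Here $R$ is indexed by the non-root vertices, and $R_{vv'}$ equals $t_{v'}$ if the class of $v'$ immediately precedes that of $v$, and $0$ otherwise.

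Rows of $R$ within one class coincide. Thus $R=XY$, where $X$ is the incidence matrix of non-root vertices and classes. The matrix $YX$ is a weighted cyclic permutation matrix whose weights have product $1-t_o$. Hence $\det(I-R)=\det(I-YX)=t_o$.

By homogeneity in each class, the sum for arbitrary weights is

$$t_o\,t(V_1)^{k_2-1}\prod_{a=2}^\ell t(V_a)^{k_{a+1}}.$$

Now extract the coefficient of $\prod_vt_v^{c_v}$. □

In a rooted tree, $d_o=c_o$ and $d_v=c_v+1$ for $v\ne o$. Suppose that the classes partition the vertices and consist alternately of columns and rows. By Lemmas 5.1 and 5.3, for each choice of $(c_v)$ with $c_o\geqslant1$, the occurrence probabilities of the corresponding trees add up to

$$\frac{\prod_ak_a!}{k_2\,(m+N-2)!}. \tag{10}$$

This number does not depend on $(c_v)$.

*Proof of Theorem 1.2(a).* Let $A$ have $n+1$ columns, one of which is the root. The root is pivotal with probability $P(m,n+1,k)-P(m,n,k)$. By Lemma 5.2, this is the sum of the occurrence probabilities of the admissible trees.

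For such a tree, let $V_1$ and $V_3$ be the columns of $A$ and $B$. Let $V_2$ and $V_4$ be the rows with parents in $V_1$ and $V_3$, respectively. Their sizes $r$ and $s$ are positive, with $r+s=m$, and there are $\binom mr$ choices of $V_2$.

The root and all rows must have at least one child. The numbers of choices of $(c_v)$ on the four classes are therefore

$$\binom{n+r-1}{r-1},\qquad\binom{k-1}{r-1},\qquad\binom{k+s-1}{s},\qquad\binom{n-1}{s-1}.$$

By (10), each choice contributes $n!\,r!\,k!\,s!/(r\,(m+n+k-1)!)$. Since $\frac nr\binom{n+r-1}{r-1}=\binom{n+r-1}{r}$, the total is $Q(m,n,k)/n$.

Both $P$ and $Q$ are symmetric in $n$ and $k$, which gives the other equality in (3). The initial values are immediate. □

The next lemma is the Wendel–Cover formula in our setting. Let $S_m$ be the number of tosses of a fair coin needed to obtain $m$ heads.

**LEMMA 5.4** For $N\geqslant1$,

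$$\bar P(N):=2^{-N}\sum_{n=0}^N\binom NnP(m,n,N-n)=\mathbb P(S_m\leqslant N-1).$$

*Proof.* Both sides vanish for $N=1$. For $N\geqslant2$, assign the columns to sides by fair coins. The last column is then pivotal with probability $\bar P(N)-\bar P(N-1)$.

A tree rooted there, in which every row has a child, is admissible with probability $2^{-(N-1)}$. Apply (10) with two classes, the columns and the rows. There are $\binom{m+N-2}{m-1}$ choices of $(c_v)$ on the columns, and this number is the reciprocal of (10). There are $\binom{N-2}{m-1}$ choices on the rows. Hence

$$\bar P(N)-\bar P(N-1)=2^{-(N-1)}\binom{N-2}{m-1}=\mathbb P(S_m=N-1).\qquad\square$$

Lemma 5.4 mainly concerns nearly equal $n$ and $k$. The first equality in (3) carries this information to all sizes.

*Proof of Theorem 1.2(b).* Fix $m$. Call a symmetric function $F$ of two positive integers 'balanced' if

$$n\,[F(n+1,k)-F(n,k)]=k\,[F(n,k+1)-F(n,k)].$$

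The function $P(m,\cdot,\cdot)$ is balanced by (a). So is $H(n,k)=\mathbb P(\Gamma_n\Gamma'_k\geqslant m^2)$. Indeed, the identity $\mathbb P(\Gamma_{n+1}\geqslant y)-\mathbb P(\Gamma_n\geqslant y)=y^ne^{-y}/n!$ gives

$$n\,[H(n+1,k)-H(n,k)]=\frac1{(n-1)!\,(k-1)!}\int_0^\infty\Big(\frac{m^2}v\Big)^nv^ke^{-v-m^2/v}\,\frac{dv}v.$$

The substitution $v\mapsto m^2/v$ shows that this is symmetric in $n$ and $k$.

*Step 1: reduction to the diagonal.* For balanced $F$ and $k\geqslant n+2$,

$$F(n,k)=\frac n{k-1}F(n+1,k-1)+\Big(1-\frac n{k-1}\Big)F(n,k-1).$$

Read this as one step of a Markov chain, and call the move to $(n,k-1)$ a 'loss'. Start with $n\leqslant k$ and stop when the coordinates differ by at most $1$. Let $\Lambda$ be the number of losses, and put $F^\circ(N)=F(\lfloor N/2\rfloor,\lceil N/2\rceil)$. Then

$$F(n,k)=\mathbb E\,F^\circ(n+k-\Lambda). \tag{11}$$

Applying (11) to $P-H$, we see that it suffices to bound $|P^\circ(N)-H^\circ(N)|$ for $N\geqslant2$. We compare both terms with

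$$\varphi(N)=\mathbb P\Big(Z\leqslant\frac{N-2m}{\sqrt{2m}}\Big),$$

where $Z$ is standard normal. All errors below are uniform in $N$.

*Step 2: the function $P^\circ$.* Put $N=n+k$ and $d=k-n$. The chain makes at most $d$ steps. Each is a loss with conditional probability at most $1-n/k\leqslant2d/N$. Therefore

$$\mathbb E\,(9/8)^\Lambda\leqslant\exp\big(d^2/(4N)\big).$$

If $n=0$, set $\Lambda=N$ and $P^\circ(0)=0$. The last bound then remains true, and so does (11) for $P$.

Now split $N$ columns by fair coins, ordering the sides so that $n\leqslant k$. Then $\bar P(N)=\mathbb EP^\circ(N-\Lambda)$. The even moments of $d/\sqrt N$ are at most those of $Z$, so

$$\mathbb E\,(9/8)^\Lambda\leqslant\mathbb E\,e^{Z^2/4}=\sqrt2.$$

For $t=\lceil5\log m\rceil$, it follows that $\mathbb P(\Lambda>t)\leqslant\sqrt{2/m}$, whatever the value of $N$. As $P^\circ$ is non-decreasing,

$$\bar P(N)\leqslant P^\circ(N)\leqslant\bar P(N+t)+\sqrt{2/m}.$$

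The variable $S_m$ is a sum of $m$ independent geometric variables with mean $2$ and variance $2$. Lemma 5.4 and the Berry–Esseen theorem give $\bar P(N)=\varphi(N)+O(m^{-1/2})$. Hence

$$P^\circ(N)=\varphi(N)+O(m^{-1/2}\log m).$$

*Step 3: the function $H^\circ$.* By Legendre's duplication formula, $2\sqrt{\Gamma_a\Gamma'_{a+1/2}}$ has the same moments, and hence the same law, as $\Gamma_{2a}$. The pair $(\lfloor N/2\rfloor,\lceil N/2\rceil)$ lies componentwise between $(\frac{N-1}2,\frac N2)$ and $(\frac N2,\frac{N+1}2)$. Gamma variables increase stochastically with their shape, so

$$\mathbb P(\Gamma_{N-1}\geqslant2m)\leqslant H^\circ(N)\leqslant\mathbb P(\Gamma_N\geqslant2m).$$

These bounds are the probabilities that a Poisson variable of mean $2m$ is at most $N-2$ and at most $N-1$. By the Berry–Esseen theorem, both are $\varphi(N)+O(m^{-1/2})$. □

Given an unlimited sequence of products, let $\mathrm{cap}(n,k)$ be the greatest $m$ such that the first $m$ products can be synchronized.

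**COROLLARY 5.1** Let the durations be independent standard Gumbel variables. If $\min(n,k)\to\infty$, with no restriction on $n/k$, then

$$\frac{\mathrm{cap}(n,k)-\sqrt{nk}}{\frac12\sqrt{n+k}}$$

converges in distribution to a standard normal variable. If $k$ is fixed and $n\to\infty$, then $\mathrm{cap}(n,k)^2/n$ converges in distribution to $\Gamma_k$.

*Proof.* Both limits hold with $\sqrt{\Gamma_n\Gamma'_k}$ in place of $\mathrm{cap}(n,k)$, by the central limit theorem and the law of large numbers. Also $\mathbb P(\mathrm{cap}(n,k)\geqslant m)=P(m,n,k)$. Apply Theorem 1.2(b) with $m=\lceil\sqrt{nk}+\frac t2\sqrt{n+k}\,\rceil$ for fixed real $t$ in the first case, and with $m=\lceil\sqrt{tn}\,\rceil$ for fixed $t>0$ in the second. In both cases $m\to\infty$. □

## 6. An example

For three products with Gumbel durations, Theorem 1.2(a) gives

$$Q(3,n,k)=\frac{6\,n!\,k!\,nk(nk-1)}{(n+k+2)!}.$$

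The first values of $P(3,n,k)$ are as follows.

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|
| $n=1$ | $0$ | $0$ | $1/10$ | $1/5$ |
| $n=2$ | $0$ | $1/5$ | $2/5$ | $19/35$ |
| $n=3$ | $1/10$ | $2/5$ | $43/70$ | $26/35$ |
| $n=4$ | $1/5$ | $19/35$ | $26/35$ | $89/105$ |

Now let $m$ be large and let the durations be exponential with mean $1$, so that we may take $\sigma=1$. Suppose that $3m$ processors are available.

If they are divided between two systems as $m$ and $2m$, then $\lambda=\sqrt2$, and exact synchronization is possible with high probability. If they are divided as $m/4$ and $11m/4$, then $\lambda=\sqrt{11}/4<1$, and the delay tends in probability to $\frac12\log\frac{16}{11}$.

If they are divided equally among three systems, then $\lambda=2/3$, and the delay tends in probability to $\log\frac32$. Three equal systems reach the threshold at $3m/2$ processors each.

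The same thresholds apply to every law satisfying (G). That condition excludes the uniform law and laws with power tails, about which we make no claim.

## References

AKIAN, M., GAUBERT, S. & GUTERMAN, A. (2012) Tropical polyhedra are equivalent to mean payoff games. *Int. J. Algebra Comput.*, **22**, 1250001.

ALDOUS, D. J. & BANDYOPADHYAY, A. (2005) A survey of max-type recursive distributional equations. *Ann. Appl. Probab.*, **15**, 1047–1110.

ALDOUS, D. & STEELE, J. M. (2004) The objective method: probabilistic combinatorial optimization and local weak convergence. *Probability on Discrete Structures* (H. Kesten ed.). Berlin: Springer, pp. 1–72.

ALLAMIGEON, X., BENCHIMOL, P. & GAUBERT, S. (2014) The tropical shadow-vertex algorithm solves mean payoff games in polynomial time on average. arXiv:1406.5433.

BERNARDI, O. & MORALES, A. H. (2014) Counting trees using symmetries. *J. Combin. Theory Ser. A*, **123**, 104–122.

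BUTKOVIC, P. & AMINU, A. (2008) Introduction to max-linear programming. *IMA J. Manag. Math.*, doi:10.1093/imaman/dpn029.

COMIN, C. (2026) Explicit strongly polynomial bounds for mean-payoff and parity games. arXiv:2612.09645.

COVER, T. M. (1965) Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.*, **EC-14**, 326–334.

CUNINGHAME-GREEN, R. A. & BUTKOVIC, P. (2003) The equation $A\otimes x=B\otimes y$ over (max,+). *Theor. Comput. Sci.*, **293**, 3–12.

DEVELIN, M. & STURMFELS, B. (2004) Tropical convexity. *Doc. Math.*, **9**, 1–27.

GARDNER, E. (1988) The space of interactions in neural network models. *J. Phys. A*, **21**, 257–270.

GAUBERT, S. & GUNAWARDENA, J. (2004) The Perron–Frobenius theorem for homogeneous, monotone functions. *Trans. Amer. Math. Soc.*, **356**, 4931–4950.

KRIVULIN, N. (2023) Algebraic solution of tropical best approximation problems. arXiv:2308.07210.

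RIORDAN, O. (2008) The $k$-core and branching processes. *Combin. Probab. Comput.*, **17**, 111–136.

SERGEEV, S. (2009) Multiorder, Kleene stars and cyclic projectors in the geometry of max cones. *Tropical and Idempotent Mathematics*. Contemporary Mathematics, vol. 495. Providence, RI: American Mathematical Society, pp. 317–342.

WENDEL, J. G. (1962) A problem in geometric probability. *Math. Scand.*, **11**, 109–111.
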